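# A Sharp Threshold for the Spread of Local Contamination in Reweighted Kernel Based Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Reweighted Least Squares Kernel Based Regression (LS-KBR), with a bounded kernel and a bounded score function, has a bounded influence function when a certain operator has norm below one. We show that this condition does not keep the effect of local contamination local, and we find the condition that does. The covariates are uniform on a torus, the regression function is Lipschitz, and the kernel is translation invariant with unit integral and bandwidth σ. The RBF kernel is included.

For fixed regularization and small σ, a scalar risk decides the outcome. If the clean fit is not a global minimizer of this risk at some point, a fraction O(σ) of contamination keeps every fixed point of the reweighting at an L₁ distance from it that does not vanish with σ. No initial estimator avoids this. If the fit is the unique global minimizer everywhere, reweighting from a good start is robust, uniformly in small σ, against contamination with bounded covariate density. The failure occurs with Gaussian errors, Hampel weights, a large signal and an operator norm near 0.053. In two regimes with vanishing regularization we prove that the fit is lost on the whole domain.

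## 1 Introduction

Kernel Based Regression with a least squares loss is easy to compute but sensitive to outliers. A common remedy is to refit repeatedly, giving an observation with residual r the weight w(r) = ψ(r)/r [Suykens et al., 2002]. Debruyne et al. [2010] showed that the limit has a bounded influence function if the kernel and ψ are bounded and an operator $S_w^{-1}C_w$ has norm below one. In two special cases they reduced this to the condition $\mathbb E\psi'(e)>-\lambda$ on the error e and the regularization parameter λ. Redescending weights satisfy this condition at Gaussian errors. Nevertheless, their Figure 1 shows Hampel weights rejecting a stretch of good data next to three outliers.

It is natural to blame the least squares start. In linear regression a robust start protects redescending estimators [Yohai, 1987], and stationary points near the true parameter are accurate even if they are not global minimizers [Loh, 2017]. For kernel methods, learning rates with redescending losses have been proven for the global minimizer [Feng et al., 2015, Wen et al., 2025], whereas reweighting is only guaranteed to find stationary points. Hable and Christmann [2011] showed that qualitative robustness can be lost as the regularization vanishes. That result already applies to convex losses, so it does not separate good weights from bad ones.

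We show that the start is not the only problem, since contamination can remove all good fixed points. For uniform covariates on a torus and kernels of unit integral, we obtain the following results.

- Fix λ and let the bandwidth σ be small. If the clean fit is not a global minimizer of a pointwise risk G, contamination of mass O(σ) in one thin slab gives every fixed point an L₁ error bounded away from zero (Theorem 1). For a constant signal the error appears in every parallel slab.
- If the clean fit is the unique global minimizer of G, reweighting from a good start resists all small contamination with bounded covariate density (Theorem 2). Apart from ties, the threshold is therefore exact.
- For errors with a density, excluding the first case for all constant signals requires $\mathbb E\psi'(e+t)\ge-\lambda$ for every shift t (Corollary 1). In that first case, reweighting from a locally stable constant fit needs at least of order 1/σ steps to approach a fixed point (Theorem 3).
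- With the RBF kernel, ψ tending to zero at infinity, a positive signal of order 1/λ and σ, λ → 0, outliers filling any fixed fraction of one bandwidth make every fixed point negligible compared with the signal (Theorem 4). With a fixed Laplace kernel on the circle and λ → 0, contamination of mass $O(\sqrt\lambda)$ can shift the entire fit (Theorem 5).

The mechanism is known in other fields. In a bistable medium the state of lower potential invades the other one, which is the Maxwell rule. It governs reaction–diffusion fronts [Fife and McLeod, 1977] and spatially coupled codes [Kudekar et al., 2015]. Those results use a monotonicity that reweighting with an RBF kernel lacks. We use instead a conservation law of the type found in Irving and Kirkwood [1950] and Bakker and Scheel [2018], and choose the contamination so that the law becomes an inequality for all fixed points. To our knowledge the resulting statements on robustness are new.

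Section 2 fixes the notation. Section 3 gives the threshold and Section 4 the two cases of complete breakdown. Section 5 evaluates the results for Hampel weights. Proofs are in the Appendix.

## 2 Reweighted kernel based regression

### 2.1 Kernels

Let $\mathcal X=\mathbb R^d/\mathbb Z^d$. Let κ be an even, Lipschitz probability density on $\mathbb R^d$ with nonnegative Fourier transform, such that κ and ∇κ decay exponentially. Examples are

- the RBF kernel, $\kappa(z)=\pi^{-d/2}e^{-|z|^2}$;
- the Laplace kernel for d = 1, $\kappa(z)=e^{-|z|}/2$.

For 0 < σ ≤ 1 put

$$K_\sigma(x,x')=\sum_{j\in\mathbb Z^d}\sigma^{-d}\kappa\Big(\frac{x-x'+j}{\sigma}\Big),\qquad Tg(x)=\int\kappa(z)\,g(x-\sigma z)\,dz .$$

Let $\mathcal H$ be the reproducing kernel Hilbert space of $K_\sigma$, with canonical feature map Φ. On $L_2(\mathcal X)$ we have $0\le T\le\mathrm{id}$ and T1 = 1. Moreover

$$\|f\|_2\le\|f\|_{\mathcal H},\qquad \|Tg\|_{\mathcal H}\le\|g\|_2,\qquad \|f\|_\infty\le C\sigma^{-d/2}\|f\|_{\mathcal H}.\tag{1}$$

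The letters c and C denote positive constants that do not depend on σ.

Normalizing the integral of the kernel, rather than its height, only rescales λ. With our convention LS-KBR shrinks a constant signal by the factor 1/(1+λ) at every bandwidth.

### 2.2 Regularized risk and fixed points

We assume throughout:

- (w₁) w is nonnegative, even, Lipschitz and nonincreasing on [0, ∞), with w(0) = 1.
- (w₂) ψ(r) = r w(r) is bounded and Lipschitz.

Huber, logistic, Hampel and biweight weights all qualify. Put $\rho(r)=2\int_0^r\psi$. All responses are assumed to have a finite second moment. For a distribution Q of (X, Y) and λ > 0, the regularized risk is

$$\mathcal R_Q(f)=\mathbb E_Q\,\rho(Y-f(X))+\lambda\|f\|_{\mathcal H}^2 .$$

**Definition 1.** *Given $f^{(0)}\in\mathcal H$, the reweighted LS-KBR sequence at Q is*

$$f^{(k+1)}=\arg\min_{f\in\mathcal H}\ \mathbb E_Q\big[w(Y-f^{(k)}(X))(Y-f(X))^2\big]+\lambda\|f\|_{\mathcal H}^2 .$$

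*A fixed point at Q is a solution of*

$$\lambda f=\mathbb E_Q[\psi(Y-f(X))\Phi(X)].\tag{2}$$

The next result is a version of the descent argument of Debruyne et al. [2010]. We do not need convergence of the whole sequence.

**Proposition 1.** *For every $v\in\mathcal H$,*

$$\mathcal R_Q(f^{(k+1)})+\lambda\|f^{(k+1)}-v\|_{\mathcal H}^2\le\mathcal R_Q(v)+C\,\mathbb E_Q(f^{(k)}-v)^2(X),\tag{3}$$

*where C depends only on w. In particular $\mathcal R_Q(f^{(k)})$ is nonincreasing. The sequence is relatively compact in the supremum norm, and all its limit points are fixed points.*

### 2.3 The clean model

Under the clean distribution P, X is uniform on $\mathcal X$ and $Y=f_P(X)+e$. Here $f_P$ is Lipschitz and e is independent of X. Define

$$\bar\rho(t)=\mathbb E\rho(e-t),\qquad G(x,u)=\bar\rho(u-f_P(x))+\lambda u^2 .$$

**Definition 2.** *A branch is a continuous function $u_*$ with $\partial_uG(x,u_*(x))=0$ for all x.*

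By (2), every uniform limit as σ → 0 of fixed points at P is a branch. If $f_P$ is constant we write G(u). A constant branch is then an exact fixed point for every σ.

Let $f_P\equiv A$, let $u_*$ be a constant branch, and let e have a density. At $u_*$ the operators of Debruyne et al. [2010] are $S_w=\lambda\,\mathrm{id}+\bar wT$ and $C_w=\bar cT$, where

$$\bar w=\mathbb E\,w(e+A-u_*),\qquad \bar c=\bar w-\mathbb E\,\psi'(e+A-u_*)\ge0 .$$

The largest eigenvalue of T is one, so for every σ

$$\|S_w^{-1}C_w\|=\frac{\bar c}{\bar w+\lambda},\qquad\text{which is below one if and only if } G''(u_*)>0.\tag{4}$$

Their condition thus says that $u_*$ is a nondegenerate *local* minimizer of G. This protects against contamination of mass well below $\sigma^d$.

**Proposition 2.** *In this setting suppose $G''(u_*)>0$. There are c and C such that every distribution within total variation distance $\epsilon\le c\sigma^d$ of P has a fixed point f with $\|f-u_*\|_\infty\le C\epsilon\sigma^{-d}$.*

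For nondecreasing ψ much more is true. Let $\tilde P$ be within total variation distance ε of P, with covariate density at most M. Put $D=\mathcal R_{\tilde P}-\mathcal R_P$. For any weight function the Cauchy–Schwarz inequality gives

$$|D(f)-D(v)|\le2\|\psi\|_\infty\sqrt{2\epsilon(1+M)}\;\|f-v\|_2 .\tag{5}$$

If ψ is nondecreasing, both risks are strongly convex. Their unique fixed points f and $\tilde f$ then satisfy $2\lambda\|\tilde f-f\|_{\mathcal H}^2\le D(f)-D(\tilde f)$, and hence

$$\lambda\|\tilde f-f\|_2\le\|\psi\|_\infty\sqrt{2\epsilon(1+M)}\qquad\text{for every }\sigma.\tag{6}$$

This is a variant of the bias bounds of Christmann and Steinwart [2007]. We now ask whether any such bound survives when monotonicity of ψ is relaxed to condition (4).

## 3 Robustness at small bandwidths

In this section λ > 0 is fixed.

### 3.1 Lower bound

Choose coordinates so that a given point $x_0$ is the origin. Let $u_1$ be a global minimizer of $G(x_0,\cdot)$. For constants m and ℓ, consider the slab $J=\{0<x_1<\ell\sigma\}$ and the distribution

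$$\tilde P=(1-\epsilon)P+\epsilon\,\big(\mathrm{Unif}(J)\otimes N(u_1,1)\big),\qquad \frac{\epsilon}{1-\epsilon}=m\ell\sigma .\tag{7}$$

The contamination has mass O(σ), and the covariate density is at most 1 + m. The distribution of the contaminating responses does not change with σ.

**Theorem 1.** *Let $u_*$ be a branch such that*

$$G(x_0,u_*(x_0))>\min_uG(x_0,u)\quad\text{for some }x_0 .\tag{8}$$

*Then there are $m,\ell,\delta,\sigma_0>0$ such that for all $\sigma\le\sigma_0$, every fixed point f at the distribution (7) satisfies*

$$\|f-u_*\|_1\ge\delta .$$

*Consequently $\liminf_k\|f^{(k)}-u_*\|_1\ge\delta$ for every initial fit. If $f_P$ and $u_*$ are constant, the average of $|f-u_*|$ is at least δ over every slab $\{t<x_1<t+\ell\sigma\}$ disjoint from J.*

By (6), the same contamination changes a Huber or logistic fit by only $O(\sqrt\sigma)$. For d = 1, Proposition 2 shows that the order σ of the contamination cannot be lowered.

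### 3.2 Upper bound

**Theorem 2.** *Let $u_*$ be a branch such that $u_*(x)$ is the unique global minimizer of $G(x,\cdot)$ for every x. For all η > 0 and M < ∞ there is $\epsilon_0>0$ with the following property. Suppose that $\sigma\le\epsilon_0$, that $\tilde P$ is within total variation distance $\epsilon_0$ of P and has covariate density at most M, and that $\mathbb E_{\tilde P}(f^{(0)}-u_*)^2(X)\le\epsilon_0$. Then the reweighted sequence at $\tilde P$ satisfies*

$$\sup_{k\ge1}\|f^{(k)}-u_*\|_2\le\eta .$$

*If ρ is bounded, the condition on the density can be dropped.*

Both theorems apply to the ideal start $f^{(0)}=Tu_*$. Together they cover every branch, except those that minimize G everywhere and tie with another minimizer somewhere.

### 3.3 On the condition for the weight function

**Corollary 1.** *Let e have a density. There exist a constant $f_P$ and a constant branch that satisfy both $\|S_w^{-1}C_w\|<1$ and (8) if and only if*

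$$\inf_{t\in\mathbb R}\mathbb E\,\psi'(e+t)<-\lambda .$$

*This is excluded for all λ > 0 and all centered Gaussian errors if and only if ψ is nondecreasing.*

Debruyne et al. [2010] proposed monotonicity of ψ as a sufficient, distribution free condition. For robustness that is uniform in the bandwidth it is also necessary.

### 3.4 Convergence

**Theorem 3.** *Let $f_P$ and the branch $u_*$ be constant, let e have a density, and suppose that $G''(u_*)>0$ and (8) hold. Reweight at the distribution of Theorem 1, starting from $f^{(0)}=u_*$. Then for small σ and all k ≥ 1,*

$$\|f^{(k)}-u_*\|_1\le C\sqrt{k\sigma}.$$

*Hence at least c/σ steps are needed to come within L₁ distance δ/2 of any fixed point.*

In this situation o(1/σ) steps do no harm, but full iteration does. The factor (4), which does not depend on σ, gives no warning of the slow convergence.

## 4 Complete breakdown

The constant δ in Theorem 1 may be small. In the following two cases λ tends to zero and we can locate all fixed points.

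### 4.1 Case 1: RBF kernel and a strong signal

**Theorem 4.** *Use the RBF kernel, and suppose that ψ(r) → 0 as r → ∞. Fix a continuous function a > 0 on $\mathcal X$, a point $x_0$, and numbers b ≠ 0 and τ > 0. Let $\sigma_n\to0$, $\lambda_n\to0$ and $n\sigma_n^d/\log n\to\infty$. Let $\tilde P_n$ be the distribution with X uniform and*

$$Y=\frac{a(X)+b\,\mathbf 1\{|X-x_0|\le\tau\sigma_n\}}{\lambda_n}+e .$$

*Then*

$$\sup\{\lambda_n\|f\|_\infty:\ f\text{ is a fixed point at }\tilde P_n\}\to0 .$$

*The same holds in probability for the fixed points at the empirical distribution of n independent observations from $\tilde P_n$.*

The outliers occupy one ball whose radius is an arbitrarily small fraction of the bandwidth. Their shift can have either sign and any size relative to the signal. Still, the ratio of fit to signal tends to zero uniformly, in every dimension and from every start. Section 5 gives cases in which the fit is accurate when b = 0.

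### 4.2 Case 2: a fixed kernel and λ → 0

The next result shows that the effect does not require a large penalty term.

**Theorem 5.** *Use the Laplace kernel with d = 1 and σ = 1, and let $f_P\in C^2(\mathcal X)$. Suppose that $\bar\rho$ has a unique global minimizer $t_1$, and that $t\bar\rho'(t)\ge0$ for large |t|. For every η > 0 there is C such that, for all small λ, some contamination of mass at most $C\sqrt\lambda$, with covariates in an interval of length at most $C\sqrt\lambda$, forces*

$$\|f-f_P-t_1\|_\infty\le\eta\qquad\text{for every fixed point } f.$$

## 5 Examples

### 5.1 Hampel weights at Gaussian errors

Let w(r) = 1 for |r| ≤ 2.5 and w(r) = 0 for |r| ≥ 3, with w linear in between. Let e be standard normal and $f_P\equiv A$. The loss ρ(r) is the average of $\min(r^2,s^2)$ over s ∈ [2.5, 3], so

$$\rho(\infty)=91/12\approx7.583,\qquad \bar\rho(0)\approx0.988 .$$

The function $\bar\rho$ increases with |t|, and $\bar\rho''(0)>0$. If λ and λA are small, the clean iteration from the LS-KBR fit converges to a constant $u_*=A+O(\lambda A)$. As both tend to zero, the norm (4) tends to about 0.053. The corresponding value for logistic weights is 0.26 [Debruyne et al., 2010, Table 3], so the local criterion favors Hampel weights.

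Now take $A=\theta/\sqrt\lambda$ with θ > 0, and let λ → 0. The bias of the clean fit tends to zero, while

$$G(u_*)\to\bar\rho(0)+\theta^2,\qquad G(0)\to\rho(\infty).$$

The critical value is therefore

$$\theta_*=\sqrt{\rho(\infty)-\bar\rho(0)}\approx2.57 .$$

For $\theta>\theta_*$ and each small λ, Theorem 1 applies. For $\theta<\theta_*$ and each small λ, Theorem 2 applies. Indeed, G(A + t) converges to $\bar\rho(t)+\theta^2$ in C² on bounded sets, and $G(A+t)\ge\bar\rho(t)$, which is close to ρ(∞) for large |t|.

Thus the operator condition holds for signals up to order 1/λ, but robustness that is uniform in σ ends at about $2.57/\sqrt\lambda$.

### 5.2 An operator norm equal to zero

Keep these weights, let e be uniform on [−1, 1], and take a ≡ 1 in Theorem 4. Without outliers the LS-KBR fit has bias below one, so all residuals lie in [−2, 2]. All weights equal one, this fit is a fixed point, and $C_w=0$. By the law of large numbers the same holds for clean samples with probability tending to one, if $\sigma_n$ and $\lambda_n$ decrease slowly enough.

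Now add the patch with b = 1. By Theorem 4, for large n all residuals of any fixed point exceed 3. By (2), the only fixed point is then f = 0.

### 5.3 Outliers that were already rejected

Let e have distribution $(1-\alpha)N(0,1)+\alpha\Delta_M$, where $\Delta_M$ is a point mass at a large value M. With Hampel weights, the outliers have weight zero at $f_P$. We have $\mathbb E\psi(e)=0$ and $\mathbb E\psi'(e)>0$ for every α < 1. However, if

$$\alpha>\frac{\theta_*^2}{\theta_*^2+\rho(\infty)}\approx0.465$$

and M is large, the unique global minimizer of $\bar\rho$ lies near M. By Theorem 5, an extra fraction $O(\sqrt\lambda)$ of contamination then moves the whole curve to the outliers, even if the iteration starts at $f_P$.

The critical fraction is the breakdown point of the *global* redescending location estimator [Huber, 1984]. In the location problem, reweighting from the median tolerates any fraction below one half. Here a good start does not restore that value.

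## 6 Conclusion

For uniform covariates on a torus, fixed λ and small bandwidths, reweighted LS-KBR resists local contamination at unique global minimizers of the pointwise risk and fails at all nonglobal ones. The operator norm criterion cannot tell the two apart, and no initial estimator repairs the failure. At Gaussian errors our examples need a signal that is large relative to $1/\sqrt\lambda$.

We have not treated ties between minimizers or re-estimation of the residual scale. For d ≥ 2, the smallest contamination that produces the effect of Theorem 1 is only located between the orders $\sigma^d$ and σ.

## Appendix

### Proof of Proposition 1

The function $s\mapsto\rho(\sqrt s)$ is concave with derivative $w(\sqrt s)$, and ψ is Lipschitz. Hence

$$\rho(r+t)\le\rho(r)+w(r)\big((r+t)^2-r^2\big)\le\rho(r+t)+Ct^2 .$$

Take $r=Y-f^{(k)}(X)$ and $t=(f^{(k)}-f)(X)$, take expectations and add $\lambda\|f\|_{\mathcal H}^2$. The middle expression is a quadratic function of f minimized by $f^{(k+1)}$. Its value at v exceeds its minimum by at least $\lambda\|f^{(k+1)}-v\|_{\mathcal H}^2$. This gives (3).

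With $v=f^{(k)}$ we see that the sequence is bounded in $\mathcal H$ and that its increments tend to zero. Bounded subsets of $\mathcal H$ are bounded and equicontinuous, hence relatively compact in the supremum norm. Along a uniformly convergent subsequence, the normal equation

$$\lambda f^{(k+1)}=\mathbb E_Q\big[w(Y-f^{(k)}(X))(Y-f^{(k+1)}(X))\Phi(X)\big]\tag{9}$$

converges pointwise to (2). ∎

### Proof of Proposition 2

Let $\|h\|_{\mathcal H}\le c_1\sigma^{d/2}$ with $c_1$ small, so that $\|h\|_\infty$ is small by (1). Since T1 = 1,

$$\mathcal R_P(u_*+h)-\mathcal R_P(u_*)=\int\big(G(u_*+h)-G(u_*)\big)+\lambda\big(\|h\|_{\mathcal H}^2-\|h\|_2^2\big)\ge c_2\|h\|_{\mathcal H}^2,$$

with $c_2=\min(\lambda,G''(u_*)/4)$. Changing the distribution changes the left side by at most $C\epsilon\sigma^{-d/2}\|h\|_{\mathcal H}$.

The new risk has a minimizer over this ball, by weak compactness. It satisfies $\|h\|_{\mathcal H}\le C\epsilon\sigma^{-d/2}$. For $\epsilon\le c\sigma^d$ it is interior and hence a fixed point. Now apply (1). ∎

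### Proof of Theorem 1

Write $G_0=G(x_0,\cdot)$, $u_0=u_*(x_0)$ and $\Delta=G_0(u_0)-G_0(u_1)>0$.

*Step 1: choice of m.* Let N be standard normal with density φ, and put $\chi(t)=\mathbb E\rho(N-t)-\mathbb E\rho(N)$. Then

$$\chi'(t)=2\int_0^\infty\psi(r)\big(\varphi(r-t)-\varphi(r+t)\big)dr,\qquad \chi''(0)=2\,\mathbb E[N\psi(N)]>0 .$$

Thus χ ≥ 0, χ(0) = χ′(0) = 0, and χ′(t)/t is bounded below by a positive constant on bounded sets.

The derivative $G_0'$ is Lipschitz, vanishes at $u_1$, and equals $2\lambda(u-u_1)+O(1)$. We can therefore fix m such that

$$(u-u_1)\big(G_0'(u)+m\chi'(u-u_1)\big)\ge\lambda(u-u_1)^2\qquad\text{for all }u.\tag{10}$$

Put λ′ = λ/(1 − ε) and

$$V(x,u)=\bar\rho(u-f_P(x))+m\mathbf 1_J(x)\chi(u-u_1).$$

Equation (2) at the distribution (7) reads

$$f=Tg,\qquad g(x)=-\frac{\partial_uV(x,f(x))}{2\lambda'} .\tag{11}$$

Hence f is Lipschitz, and $|f|,|g|,|u_0|,|u_1|$ are all at most $(1+m)\|\psi\|_\infty/\lambda$.

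*Step 2: a conservation law.* For j = 1, …, d define the bounded functions

$$\Gamma_j(x)=-\int z_j\,\partial_1\kappa(z)\int_0^1g\big(x+\sigma(1-s)z\big)\,g(x-\sigma sz)\,ds\,dz .$$

For smooth g, applying $\sigma z\cdot\nabla_x$ to the product in the inner integral is the same as applying $-\partial_s$. Since $\partial_1\kappa$ is odd,

$$\sum_j\partial_j\Gamma_j(x)=\frac{g(x)}{\sigma}\int\partial_1\kappa(z)\big(g(x-\sigma z)-g(x+\sigma z)\big)dz=2g(x)\,\partial_1(Tg)(x).$$

By mollification this holds in the sense of distributions for every bounded g.

Put $\Sigma(x)=V(x,f(x))+\lambda'\Gamma_1(x)$. By (11), the terms containing $\partial_1f$ cancel in the derivative below. On $\{0<x_1<1\}$ the indicator of J only jumps downward, and χ ≥ 0. On this set we obtain, as distributions,

$$\partial_1\Sigma+\lambda'\sum_{j\ge2}\partial_j\Gamma_j\le2\|\psi\|_\infty\,\mathrm{Lip}(f_P).\tag{12}$$

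Let p be a smooth probability density in the variables $x'=(x_2,\dots,x_d)$. For d = 1 it is omitted. For an interval I of length ℓσ put

$$p_I(x)=\frac{\mathbf 1_I(x_1)p(x')}{\ell\sigma},\qquad \langle F\rangle_I=\int Fp_I .$$

Let $I_0=(0,\ell\sigma)$, and fix r ≤ 1 with r ≥ 4ℓσ. From here on, C does not depend on ℓ, p, r, σ or f. Integrating (12) against p shows that for every $I\subset(\ell\sigma,r)$,

$$\langle\Sigma\rangle_I\le\langle\Sigma\rangle_{I_0}+Cr\big(\mathrm{Lip}(f_P)+\|\nabla p\|_1\big).\tag{13}$$

*Step 3: the value of Σ where f is nearly constant.* Put

$$\omega=\frac1\ell+\sigma\|\nabla p\|_1+\epsilon+\sup_{(0,r)\times\operatorname{supp}p}\big(|f_P-f_P(x_0)|+|u_*-u_0|\big).$$

The parameters will be chosen so that ω ≤ 1/2. Translations change the weights little:

$$\|p_I-p_I(\cdot-\sigma z)\|_1\le2\omega|z| .\tag{14}$$

Let either $(I,u)=(I_0,u_1)$, or $I\subset(\ell\sigma,r)$ and $u=u_0$. Since $-\int z_1\partial_1\kappa=1$, the definition of $\Gamma_1$ and (14) give

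$$\langle|\Gamma_1-u^2|\rangle_I\le C\langle|g-u|\rangle_I+C\omega .$$

In both cases $G_0'(u)=0$. By (11), on the support of $p_I$ we thus have

$$|g-u|+|V(x,f)-\bar\rho(u-f_P(x_0))|\le C|f-u|+C\omega .$$

Together these bounds yield

$$|\langle\Sigma\rangle_I-G_0(u)|\le C\langle|f-u|\rangle_I+C\omega .\tag{15}$$

*Step 4: f is close to $u_1$ in the contaminated slab.* Put $h=f-u_1$ and $\tilde g=g-u_1$, so that $h=T\tilde g$. On the support of $p_{I_0}$, (11) gives

$$2\lambda'(h-\tilde g)=G_0'(f)+m\chi'(f-u_1)+O(\omega).$$

By (10), it follows that $h(h-\tilde g)\ge h^2/4-C\omega$ there.

Let $\zeta=\sqrt{p_{I_0}}$ and $v=\zeta\tilde g$. By (14), $\|\zeta-\zeta(\cdot-\sigma z)\|_2^2\le2\omega|z|$. Therefore $\|\zeta h-Tv\|_2\le C\sqrt\omega$. Since $\|v\|_2\le C$ and $0\le T\le\mathrm{id}$,

$$\langle h(h-\tilde g)\rangle_{I_0}\le\int Tv\,(Tv-v)+C\sqrt\omega\le C\sqrt\omega .$$

Hence $\langle h^2\rangle_{I_0}\le C\sqrt\omega$, and (15) gives $\langle\Sigma\rangle_{I_0}\le G_0(u_1)+C\omega^{1/4}$.

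*Step 5: conclusion.* Combine this with (13) and (15). For every $I\subset(\ell\sigma,r)$,

$$\Delta\le C\langle|f-u_*|\rangle_I+C\omega^{1/4}+Cr\big(\mathrm{Lip}(f_P)+\|\nabla p\|_1\big).$$

Choose ℓ large, then p supported near the origin, then r small, and finally $\sigma_0$ small. The last two terms then sum to at most Δ/2, so $\langle|f-u_*|\rangle_I\ge\Delta/(2C)$.

The interval (ℓσ, r) contains at least r/(2ℓσ) disjoint intervals I. Summing over them gives

$$\|f-u_*\|_1\ge\frac{r\Delta}{4C\|p\|_\infty}.$$

If $f_P$ and $u_*$ are constant we may take p ≡ 1 and r = 1, which proves the statement on slabs. The statement on the iterates follows from Proposition 1. ∎

### Proof of Theorem 2

By compactness, uniqueness and the quadratic growth of G, there is $c_\eta>0$ such that for all x and u,

$$G(x,u)-G(x,u_*(x))\ge c_\eta\big((u-u_*(x))^2-\eta^2/2\big).$$

Below, o(1) refers to $\epsilon_0\to0$ and is uniform in σ, $\tilde P$, $f^{(0)}$ and k. Put $v=Tu_*$. Then $\|v-u_*\|_\infty=o(1)$. By (1),

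$$\mathcal R_P(v)\le\int G(x,u_*(x))\,dx+o(1),\qquad \mathcal R_P(f)\ge\int G(x,f(x))\,dx\quad\text{for all }f\in\mathcal H .$$

Let $f=f^{(k)}$ with k ≥ 1. Proposition 1 gives $\mathcal R_{\tilde P}(f)\le\mathcal R_{\tilde P}(f^{(1)})\le\mathcal R_{\tilde P}(v)+o(1)$. Pass from $\tilde P$ to P using (5), or using $|D|\le\epsilon_0\sup\rho$ if ρ is bounded. This yields

$$c_\eta\big(\|f-u_*\|_2^2-\eta^2/2\big)\le\mathcal R_P(f)-\mathcal R_P(v)\le o(1)\big(1+\|f-u_*\|_2\big),$$

and the claim follows. ∎

### Proof of Corollary 1

Put $H(t)=\bar\rho(t)+\lambda t^2$. This is a C² function with $H''(t)=2\mathbb E\psi'(e-t)+2\lambda$. For $f_P\equiv A$ we have $G(A+t)=H(t)+2\lambda At+\lambda A^2$. If H is convex, every critical point of G is a global minimizer, so (8) cannot hold.

Otherwise there are $t'<t''$ with $H'(t')>H'(t'')$. Choose s strictly between these values, such that s is a regular value of H′ and H(t) − st has only one global minimizer. The first requirement excludes a null set, by Sard's theorem. The second excludes the countably many points at which the convex conjugate of H is not differentiable.

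Since $H'(t)\to\pm\infty$ as $t\to\pm\infty$, the smallest and largest solutions of H′ = s are distinct, and H″ > 0 at both. One of them is not a global minimizer of H(t) − st. Take A = −s/(2λ) and use (4).

Finally, ψ is nondecreasing if and only if all its Gaussian smoothings are. ∎

### Proof of Theorem 3

Write $f_P\equiv A$, $\Psi(u)=\mathbb E\psi(e+A-u)$ and $W(u)=\mathbb Ew(e+A-u)$. Starting from $v_0=u_*$, define scalars by

$$\lambda'v_{k+1}=\Psi(v_k)-W(v_k)(v_{k+1}-v_k).$$

This recursion is C¹ in $(v_k,\lambda')$. For λ′ = λ it fixes $u_*$, with derivative $\bar c/(\bar w+\lambda)\in[0,1)$. As λ′ − λ = O(σ), we get $\sup_k|v_k-u_*|\le C\sigma$.

Put $h_k=f^{(k)}-v_k$. Subtracting the scalar recursion from (9), divided by 1 − ε, gives

$$(\lambda'+TW_k)h_{k+1}=Tq_k,\qquad |q_k|\le C\big(|h_k|+\mathbf 1_J\big).$$

Here $W_k$ is multiplication by a function with values in [0, 1 + m]. The inverse

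$$(\lambda'+TW_k)^{-1}=\frac1{\lambda'}\Big(\mathrm{id}-T^{1/2}\big(\lambda'+T^{1/2}W_kT^{1/2}\big)^{-1}T^{1/2}W_k\Big)$$

has norm at most C on $L_2$.

Following Combes and Thomas [1973], conjugate with the weight $E(x)=\exp(\beta\,\mathrm{dist}(x,J)/\sigma)$. We have

$$\|ETE^{-1}-T\|\le\int\kappa(z)\big(e^{\beta|z|}-1\big)dz .$$

For a small fixed β > 0 the conjugated inverse is therefore still bounded. Hence $\|Eh_{k+1}\|_2\le C(\|Eh_k\|_2+\sqrt\sigma)$, and since $h_0=0$ we get $\|Eh_k\|_2\le C^k\sqrt\sigma$.

Outside a neighborhood of J of volume Ckσ, the $L_2$ norm of $h_k$ is thus at most $\sqrt\sigma$. Also $\|h_k\|_2\le C$ by Proposition 1, so its $L_1$ norm inside this neighborhood is at most $C\sqrt{k\sigma}$. This proves the bound. The last claim follows from Theorem 1. ∎

### Proof of Theorem 4

Choose integers $q_n$ with $q_n\sigma_n\to\infty$ and $nq_n^{-d}/\log n\to\infty$. Divide $\mathcal X$ into cubes of side $1/q_n$. By Bernstein's inequality and a union bound, the following hold uniformly over the cubes, with probability tending to one:

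- each cube has empirical mass $(1+o(1))q_n^{-d}$;
- the observations in it with $|e|>\lambda_n^{-1/2}$ have mass $o(q_n^{-d})$.

The distribution $\tilde P_n$ has the same two properties. It suffices to treat any deterministic sequence of distributions with these properties, and any sequence $f_n$ of their fixed points.

Take points $\xi_n\to\xi$ and put $F_n(z)=\lambda_nf_n(\xi_n+\sigma_nz)$ for $z\in\mathbb R^d$. Let $\nu_n$ be the covariate distribution, extended periodically, written in the variable z and multiplied by $\sigma_n^{-d}$. By (2), $F_n=\kappa*\gamma_n$, where the signed measure $\gamma_n$ is $\nu_n$ weighted by the conditional mean of $\psi(Y-f_n(X))$.

The measures $\nu_n$ converge vaguely to Lebesgue measure, and their masses on unit cubes are uniformly bounded. Along a subsequence, $\gamma_n$ therefore converges vaguely to a measure with a bounded density g, and $F_n\to F=\kappa*g$ locally uniformly. Since κ is Gaussian, F is real analytic.

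Along a further subsequence, the rescaled patch of outliers either converges to a ball B of radius τ or leaves every bounded set. In the latter case put B = ∅. Let $A(z)=a(\xi)+b\mathbf 1_B(z)$.

Near any $z\notin\partial B$ with F(z) ≠ A(z), the absolute residuals are at least $c/\lambda_n-\lambda_n^{-1/2}$, apart from a vanishing mass. As ψ vanishes at infinity,

$$g=0\quad\text{almost everywhere on }\{F\ne A\}.\tag{16}$$

Suppose F is not constant. Then its level sets are null sets, so (16) gives g = 0 and F = 0, a contradiction. Hence F equals a constant $F_0$. The Fourier transform of κ has no zeros, so $g=F_0$ almost everywhere by Wiener's Tauberian theorem. By (16),

$$\text{either } F_0=0,\qquad\text{or } B=\emptyset\text{ and }F_0=a(\xi).\tag{17}$$

Taking $\xi_n=x_0$ shows that $\lambda_nf_n(x_0)\to0$. Now suppose that $\lambda_n\|f_n\|_\infty\ge\eta$ along a subsequence, where 0 < η < min a. Since $\mathcal X$ is connected, there are points $\xi_n$ with $\lambda_n|f_n(\xi_n)|=\eta$. A convergent subsequence of these points gives $|F_0|=\eta$, contradicting (17). ∎

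### Proof of Theorem 5

Let J be an interval of length $\ell\sqrt\lambda$. Add contamination with X uniform on J and $Y=f_P(X)+t_1+N$, of mass ε given by ε/(1 − ε) = m|J|. Let χ and λ′ be as in the proof of Theorem 1, and take λ small enough that ε ≤ 1/2.

For this kernel, f = Tg means f − f″ = g. With $v=f-f_P$, a fixed point therefore satisfies

$$2\lambda'(f''-f)=\bar\rho'(v)+m\mathbf 1_J\,\chi'(v-t_1).\tag{18}$$

For large |f| the right side is zero or has the sign of f. So f has no large positive maximum and no large negative minimum. Hence |v| ≤ B, for a constant B that does not depend on m, ℓ or λ. As in (10), fix m such that

$$(t-t_1)\big(\bar\rho'(t)+m\chi'(t-t_1)\big)\ge(t-t_1)^2\qquad\text{for }|t|\le B .$$

The constants below do not depend on ℓ or λ. The left side of (18) equals $2\lambda'v''+O(\lambda)$. Thus |v″| ≤ C/λ, and since v is bounded, $|v'|\le C/\sqrt\lambda$.

Multiply (18) by $v-t_1$ and integrate by parts over J. This gives

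$$\int_J(v-t_1)^2\le C\sqrt\lambda+C\lambda|J| .$$

So at some interior point y of J we have $(v(y)-t_1)^2\le C(1/\ell+\lambda)$. Consider

$$\Sigma=\bar\rho(v)+m\mathbf 1_J\,\chi(v-t_1)-\lambda'(v')^2 .$$

We have $\Sigma(y)\le\bar\rho(t_1)+C(1/\ell+\lambda)$. By (18), $|\Sigma'|\le C\sqrt\lambda$ away from the endpoints of J. Moreover Σ can only jump downward on leaving J, at either end. Hence

$$\Sigma\le\bar\rho(t_1)+C\big(1/\ell+\sqrt\lambda\big)\qquad\text{on the whole circle.}$$

At the maximum and the minimum of v we have v′ = 0, so $\bar\rho(v)$ obeys the same bound there. Since $t_1$ is the unique minimizer of $\bar\rho$ and |v| ≤ B, both extreme values lie within η of $t_1$ once ℓ is large and λ is small. ∎
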